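# The Price of Exact Minimaxity for Large Dimensional Precision Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that exact minimaxity puts almost no restriction on the risk of an estimator of a large precision matrix. We consider $n$ normal observations of dimension $p$ with $p/n\to c$. For $c<1$ and an arbitrary given estimator, there is an estimator which is exactly minimax over all positive definite matrices and whose risk exceeds that of the given one by at most an exponentially small amount, uniformly over matrices with bounded condition number. Under the Efron–Morris loss we determine this price: it equals $p^{-(n-p)/2+o(n)}$. Under Stein's loss it is exponentially small in $p$. For $c>1$ the Efron–Morris upper bound remains valid, with minimaxity replaced by domination of the Moore–Penrose estimator. Additionally, we prove for $c<1$ that any $M$ estimators computed from the same sample can be replaced by one whose Stein or Frobenius risk exceeds the smallest of theirs by $O(\log M)$, and that this order is optimal. Thus a single minimax estimator can match shrinkage estimators with arbitrary, even data-dependent, targets. The theorems are existence results.

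## 1 Introduction

The precision matrix enters portfolio weights, discriminant rules and graphical models. When the dimension $p$ is comparable to the sample size $n$, the inverse sample covariance matrix is a poor estimator of it. Two theories of improved estimation have been developed, and they give guarantees of different kinds.

The first theory fixes $p$ and $n$ and asks for guarantees valid for every covariance matrix. James and Stein (1961) found the minimax risk under Stein's loss. Orthogonally invariant minimax estimators were given by Takemura (1984) and by Dey and Srinivasan (1985). Efron and Morris (1976) obtained a minimax linear shrinkage estimator of the precision matrix under a weighted Frobenius loss. Other losses were treated by Krishnamoorthy and Gupta (1989), and the case $p>n$ by Kubokawa and Srivastava (2008).

The second theory lets $p/n\to c>0$ and seeks a small risk on a restricted class of matrices. It includes nonlinear shrinkage (see Ledoit and Wolf (2012, 2018), Lin and Pan (2024), Bodnar, Derumigny and Parolya (2026)) and estimators which exploit sparsity (see Cai et al. (2011)). Bodnar, Gupta and Parolya (2013) derived the optimal linear combination of the inverse sample covariance matrix and a target matrix, and Bodnar and Parolya (2024) developed the singular case. In the former paper the target is nonrandom or independent of the sample. Its choice is compared there with the choice of a prior distribution and is left open.

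The aim of this paper is to show that one does not have to choose between the two theories. Any estimator, built from any target, prior or structural assumption, can be replaced by an exactly minimax one at an exponentially small cost on well-conditioned matrices. No smoothness, equivariance or stability of the estimator is required.

The question of doing well under a bound on the maximal risk goes back to Hodges and Lehmann (1952); see also Bickel (1983). The closest earlier results concern a normal mean. Berger (1982) showed that the Stein effect allows a minimax estimator to keep much of the advantage of a conjugate prior, and George (1986) constructed minimax estimators with several shrinkage targets. We are not aware of an earlier result which covers all estimators, or of one which identifies the price for the precision matrix.

Our second subject is the combination of estimators. Aggregation theory usually treats candidates which are fixed or computed from a separate sample (see Tsybakov (2003)). Results which use the same sample twice typically require structure, such as projection, affine or Lipschitz estimators (see Leung and Barron (2006), Dalalyan and Salmon (2012), Bellec and Zhang (2021)). We find the optimal remainder for arbitrary estimators.

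The proofs pass to Bayes risks by Wald's separation argument. For the Efron–Morris loss we write the Bayes risk through a Dirichlet form, following Brown (1971) and Stein (1981), and apply a Hardy inequality. For Stein's loss we bound the gain from learning a label attached to the parameter. The bound rests on a Wishart analogue of de Bruijn's identity (cf. Guo et al. (2005)). Its optimality is proved by Shannon's random coding argument near capacity (cf. Polyanskiy et al. (2010)).

Section 2 collects the notation and the known facts. Section 3 contains the results on minimaxity. Section 4 treats the combination of estimators and the choice of the target. Section 5 gives a summary, and all proofs are placed in the appendix (Section 6).

## 2 Assumptions and notations

The dependence on $n$ is suppressed in the following notation.

- $\Sigma$ is a positive definite $p\times p$ matrix with eigenvalues $\tau_1\ge\dots\ge\tau_p$, and $\Pi=\Sigma^{-1}$. We put $\mathcal F_\kappa=\{\Pi:\tau_1/\tau_p\le\kappa\}$.
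- The $p\times n$ observation matrix is $Y=\Sigma^{1/2}X$. We write $V=YY'$ and $S_n=V/n$. The Moore–Penrose inverse of $V$ is $V^+$.
- $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and the spectral norm, and $x_+=\max(x,0)$.
- $k=\min(n,p)$, $\nu=|n-p|-1$ and $a=k^2+k-2$.
- An estimator is a measurable function of $Y$ whose values are symmetric matrices. For Stein's loss the values are positive definite.

The Efron–Morris loss, Stein's loss and the Frobenius loss are

$$L_Q(\hat\Pi,\Pi)=\frac{\operatorname{tr}[(\hat\Pi-\Pi)^2S_n]}{\operatorname{tr}\Pi}=\frac{\|(\hat\Pi-\Pi)Y\|_F^2}{n\operatorname{tr}\Pi},$$

$$L_S(\hat\Pi,\Pi)=\operatorname{tr}(\hat\Pi^{-1}\Pi)-\log\det(\hat\Pi^{-1}\Pi)-p,\qquad L_F(\hat\Pi,\Pi)=\|\hat\Pi-\Pi\|_F^2 .$$

The corresponding risks are $R_Q$, $R_S$ and $R_F$. Note that $L_S$ and $L_F$ are not divided by $p$.

We work with three assumptions.

**(A1)** The entries of $X$ are independent and standard normal.

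**(A2)** $p/n\to c\in(0,1)\cup(1,\infty)$ as $n\to\infty$.

**(A3)** The eigenvalues of $\Sigma$ lie in a fixed interval $[h_0,h_1]\subset(0,\infty)$.

Assumption (A1) holds throughout, while (A3) is used only for the Frobenius loss. Statements under (A2) are meant for all sufficiently large $n$. The letters $C$ and $\gamma$ denote positive constants which may change from line to line. These constants and the threshold for $n$ never depend on the estimators, priors or individual matrices $\Pi$ under consideration.

An estimator is *minimax* if it minimizes the supremum of the risk over all positive definite $\Pi$. Let $n\ge p+2$. Efron and Morris (1976) showed that $\nu V^{-1}$ is minimax for $L_Q$, with constant risk $\rho_Q=(p+1)/n$. James and Stein (1961) showed that the minimax risk for $L_S$ is

$$\rho_S=\sum_{i=1}^p\big(\log(n+p+1-2i)-E\log\chi^2_{n-i+1}\big),$$

which is of order $p$ for $c<1$.

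Let $l_1>\dots>l_p$ and $u_1,\dots,u_p$ be the eigenvalues and eigenvectors of $V$, and let $d_i=1/(n+p+1-2i)$. The estimator $\hat\Pi_{DS}=(\sum_id_il_iu_iu_i')^{-1}$ of Stein and of Dey and Srinivasan (1985) has the risk

$$R_S(\hat\Pi_{DS},\Pi)=\rho_S-2E_\Pi\sum_{i<j}(d_j-d_i)\frac{l_j}{l_i-l_j}.\tag{2.1}$$

## 3 Minimax estimators which match a given estimator

### 3.1 Efron–Morris loss, cases $c<1$ and $c>1$

The reference estimator is $\nu V^+$. For $p<n$, an estimator is minimax exactly when its risk nowhere exceeds that of $\nu V^+$. The price of this requirement is expressed through the linear shrinkage estimator $\hat\Pi_{EM}=\nu V^++aI/\operatorname{tr}V$. Define

$$\xi=\|(\hat\Pi_{EM}-\Pi)Y\|_F^2+\|\Pi Y\|_F^2+\nu^2\operatorname{tr}V^+-2n\operatorname{tr}\Pi,$$

$$\varepsilon_Q(\Pi)=\frac{E_\Pi[\xi_+^2\operatorname{tr}V]}{a^2\,n\operatorname{tr}\Pi}.$$

Our first result holds in finite samples.

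**Theorem 3.1.** *Let $k\ge2$ and $|n-p|\ge4$. For every estimator $\tilde\Pi$ there exists an estimator $\hat\Pi$ such that, for all positive definite $\Pi$,*

$$R_Q(\hat\Pi,\Pi)\le\min\big\{R_Q(\nu V^+,\Pi),\ R_Q(\tilde\Pi,\Pi)+\varepsilon_Q(\Pi)\big\}.$$

*In particular, $\hat\Pi$ is minimax if $p<n$.*

The function $\varepsilon_Q$ does not depend on $\tilde\Pi$. The variable $\xi$ has a negative mean, because $\hat\Pi_{EM}$ improves on $\nu V^+$. In large dimensions $\{\xi>0\}$ is therefore a rare event.

**Theorem 3.2.** *Assume (A2) and fix $\kappa\ge1$. Then*

$$\sup_{\Pi\in\mathcal F_\kappa}\varepsilon_Q(\Pi)\le p^{-|n-p|/2+o(n)} .$$

### 3.2 Stein's loss, case $c<1$

Here the price is controlled by the following measure of the clustering of the spectrum:

$$G(\Sigma)=\frac1{p^2}\sum_{i<j}(j-i)\frac{\tau_j}{\tau_i}\in(0,p].$$

Let $\Phi(x)=-\log(1-e^{-x})$. This function behaves like $e^{-x}$ for large $x$ and like $\log(1/x)$ for small $x$.

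**Theorem 3.3.** *Assume (A2) with $c<1$. There are constants $C_1,\gamma_1>0$ such that for every estimator $\tilde\Pi$ there exists an estimator $\hat\Pi$ satisfying, for all positive definite $\Pi$,*

$$R_S(\hat\Pi,\Pi)\le\min\big\{\rho_S,\ R_S(\tilde\Pi,\Pi)+\varepsilon_S(\Pi)\big\},\qquad \varepsilon_S(\Pi)=C_1\Phi\big(\gamma_1G(\Sigma)\big).$$

On $\mathcal F_\kappa$ we have $G(\Sigma)\ge p/(8\kappa)$, so $\varepsilon_S$ is exponentially small in $p$. The same is true whenever a fixed fraction of the eigenvalues lie within a bounded ratio of each other. This covers factor models with arbitrarily strong factors. Furthermore, $\varepsilon_S=O(\log p)$ as soon as the ratio of some two adjacent eigenvalues is bounded by a fixed power of $p$.

### 3.3 The size of the price

A nonrandom target, used as an estimator, has zero risk when it is correct. A minimax estimator cannot achieve this.

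**Theorem 3.4.** *Assume (A2) with $c<1$. For either of the losses $L_Q$ and $L_S$, every minimax estimator satisfies*

$$R(\hat\Pi,I)\ge p^{-(n-p)/2-o(n)},$$

*where the term $o(n)$ does not depend on the estimator.*

We define the *price of minimaxity* by

$$\mathcal P(\kappa)=\sup_{\tilde\Pi}\ \inf_{\hat\Pi\text{ minimax}}\ \sup_{\Pi\in\mathcal F_\kappa}\big(R(\hat\Pi,\Pi)-R(\tilde\Pi,\Pi)\big).$$

Theorems 3.1–3.3 bound it from above. Theorem 3.4 with $\tilde\Pi=I$ bounds it from below.

**Corollary 3.1.** *Assume (A2) with $c<1$ and fix $\kappa\ge1$. Then*

$$\lim_{n\to\infty}\frac{\log\mathcal P_Q(\kappa)}{n\log n}=-\frac{1-c}2,\qquad p^{-(n-p)/2-o(n)}\le\mathcal P_S(\kappa)\le Ce^{-\gamma p/\kappa}.$$

For Stein's loss the two exponents differ by a logarithmic factor, and we do not know which is correct. We also do not claim that Theorem 3.2 is sharp for $c>1$.

## 4 Combination of several estimators

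In applications there are usually several plausible targets or models. The next theorem combines the corresponding estimators. Each of them may use the whole sample in an arbitrary way.

**Theorem 4.1.** *Assume (A2) with $c<1$. For any estimators $\tilde\Pi_1,\dots,\tilde\Pi_M$, $M\ge2$, there exists an estimator $\hat\Pi$ such that, for all positive definite $\Pi$,*

$$R_S(\hat\Pi,\Pi)\le\min_{j\le M}R_S(\tilde\Pi_j,\Pi)+C\log M .$$

*The same statement holds for $R_F$ on the class of matrices satisfying (A3), with $C$ depending also on $h_0$.*

One might expect the remainder $(\log M)/n$, which is familiar from the aggregation of fixed candidates. It is not attainable for arbitrary data-dependent candidates.

**Theorem 4.2.** *Assume (A2) with $c<1$, let $R$ be $R_S$ or $R_F$, and let $2\le M\le e^p$. There exist estimators $\tilde\Pi_1,\dots,\tilde\Pi_M$ such that every estimator $\hat\Pi$ satisfies*

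$$\sup_{I\preceq\Pi\preceq2I}\Big(R(\hat\Pi,\Pi)-\min_{j\le M}R(\tilde\Pi_j,\Pi)\Big)\ge\gamma\log M .$$

### 4.1 Choice of the target and of the prior

Part (i) of the following corollary is obtained by applying Theorem 3.3 to the estimator of Theorem 4.1. Parts (ii) and (iii) follow from the definition of $\mathcal P(\kappa)$ and hold for both $L_Q$ and $L_S$.

**Corollary 4.1.** *Assume (A2) with $c<1$.*

*(i) For any $M\ge2$ estimators there is one minimax estimator whose Stein risk is at most $\min_jR_S(\tilde\Pi_j,\Pi)+C\log M+\varepsilon_S(\Pi)$ for all $\Pi$.*

*(ii) For every prior on $\mathcal F_\kappa$, the infimum of the Bayes risk over minimax estimators exceeds the unrestricted infimum by at most $\mathcal P(\kappa)$.*

*(iii) For every $\mathcal F\subset\mathcal F_\kappa$, the infimum of $\sup_{\mathcal F}R$ over minimax estimators exceeds the unrestricted infimum by at most $\mathcal P(\kappa)$.*

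The list in (i) may contain linear shrinkage estimators with $e^{o(p)}$ different targets, together with nonlinear shrinkage and sparse estimators. One exactly minimax estimator then matches all of them on $\mathcal F_\kappa$ up to $o(p)$. Parts (ii) and (iii) concern the problems of Hodges and Lehmann (1952) and of Bickel (1983) in their strictest form, where no increase of the maximal risk is allowed.

Finally, the shrinkage intensities can be optimized even if the targets depend on the sample.

**Proposition 4.1.** *Assume (A2) with $c<1$. Let $\tilde\Pi_1,\dots,\tilde\Pi_m$, $m\le p$, be estimators with $E_\Pi\|\tilde\Pi_j\|_F^2\le p^2$ under (A3). There exists an estimator $\hat\Pi$ such that, under (A3),*

$$R_F(\hat\Pi,\Pi)\le\min_{\beta\in[-p,p]^m}R_F\Big(\sum_{j}\beta_j\tilde\Pi_j,\Pi\Big)+Cm\log p .$$

For $m=2$ and $\tilde\Pi_1=S_n^{-1}$, the benchmark is the linear shrinkage estimator with a data-dependent target and with the nonrandom intensities which are best for the true $\Pi$.

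## 5 Summary

We have compared finite-sample minimaxity with good performance in large dimensions. For $c<1$, every estimator of the precision matrix is matched by an exactly minimax one on well-conditioned matrices, up to an exponentially small term. Under the Efron–Morris loss the exact exponent of this term is found. Any $M$ estimators based on the same sample can be combined at a cost of order $\log M$, and this order cannot be improved.

The results use normality. The estimators are obtained by a compactness argument, and their efficient computation remains open. So does the logarithmic gap in Corollary 3.1.

## 6 Appendix

In the proofs we write $|A|=\|A\|_F$ and $\langle A,B\rangle=\operatorname{tr}(AB')$. For a finitely supported positive measure $\pi$, let $r(\pi)=\inf_{\hat\Pi}\int R(\hat\Pi,\Pi)\,d\pi$.

We use the Gaussian concentration and Poincaré inequalities without further comment. We also use

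$$P(\|X\|_2>\sqrt n+\sqrt p+t)\le e^{-t^2/2},\qquad P(s_{\min}(X)\le x)\le\Big(\frac{ex\sqrt{\max(n,p)}}{\nu+2}\Big)^{\nu+2},\tag{6.1}$$

where $s_{\min}$ is the smallest of the $k$ singular values. The second bound is due to Chen and Dongarra; see Halko et al. (2011, Proposition A.3).

The first lemma is a version of the classical minimax theorem.

**Lemma 6.1.** *Consider any of the three losses. Let $\mathcal F$ be a nonempty set of positive definite matrices and let $B:\mathcal F\to[0,\infty)$. If $r(\pi)\le\int B\,d\pi$ for every finitely supported $\pi$ on $\mathcal F$, then some estimator has risk at most $B$ on $\mathcal F$.*

*Proof.* Represent an estimator by $A=\hat\Pi Y$ for $L_Q$, by $A=\hat\Pi^{-1/2}$ for $L_S$, and by $A=\hat\Pi$ for $L_F$. Give the loss the value $+\infty$ at matrices $A$ which are not of this form. In each case the loss is nonnegative, convex and lower semicontinuous in $A$, and it grows quadratically.

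Fix $\Pi_*\in\mathcal F$ and work in the Hilbert space $L^2(P_{\Pi_*})$. The sets

$$\mathcal C_{\Pi,\delta}=\{A:R(A,\Pi)\le B(\Pi)+\delta\},\qquad \Pi\in\mathcal F,\ \delta>0,$$

are convex. They are closed by Fatou's lemma, since all $P_\Pi$ are equivalent. The set $\mathcal C_{\Pi_*,1}$ is bounded, hence weakly compact. It therefore suffices to check the finite intersection property.

Take a finite subset of $\mathcal F$ containing $\Pi_*$. The vectors which dominate some risk vector on this subset form a nonempty convex set. If this set were disjoint from $\{x:x\le B+\delta\}$, a separating hyperplane would give a probability $\pi$ with $r(\pi)\ge\int B\,d\pi+\delta$. This contradicts the hypothesis. ∎

**Proof of Theorem 3.1.** Multiply the loss and $\varepsilon_Q$ by $n\operatorname{tr}\Pi$, which does not change the claim. Denote the resulting risk and price by $R$ and $\varepsilon$, and the risk of $\nu V^+$ by $R_0$. On $\mathbb R^{p\times n}$ define the vector fields

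$$b=-\nu V^+Y,\qquad s=-\hat\Pi_{EM}Y=b-aY/|Y|^2 .$$

The standard formula $\operatorname{div}(V^+Y)=\nu\operatorname{tr}V^+$ gives $\operatorname{div}b=-|b|^2$. Moreover, $\langle b,Y\rangle=-\nu k$ and $np-2-\nu k=a$. Hence

$$|b|^2+2\operatorname{div}b=-|b|^2,\qquad|s|^2+2\operatorname{div}s=-|b|^2-a^2/|Y|^2 .\tag{6.2}$$

Both fields are smooth outside an algebraic set of codimension $\nu+2\ge5$, and their derivatives are $O(s_{\min}(Y)^{-2})$. By (6.1), we may integrate by parts against smooth functions with Gaussian decay.

For such functions put

$$\mathcal E(u,h)=\int\langle2\nabla u-ub,\,2\nabla h-hb\rangle\,dY,\qquad\mathcal E(u)=\mathcal E(u,u).$$

The first identity in (6.2) yields

$$\mathcal E(u,h)=-\int h\,\mathcal Lu,\qquad\text{where }\mathcal Lu=4\Delta u+|b|^2u .$$

The second identity yields the Hardy inequality

$$\mathcal E(h)-a^2\int\frac{h^2}{|Y|^2}=\int|2\nabla h-hs|^2\ge0 .\tag{6.3}$$

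Let $\pi$ be finitely supported, let $f$ be the corresponding mixture density of $Y$, and let $\bar\Pi$ be the posterior mean. The Bayes estimator is $\bar\Pi$, and $\nabla\log f=-\bar\Pi Y$. By the Pythagorean identity,

$$r(\pi)=\int R_0\,d\pi-\int f\,|\nabla\log f-b|^2=\int R_0\,d\pi-\mathcal E(\sqrt f).\tag{6.4}$$

Put $B=\min\{R_0,R(\tilde\Pi,\cdot)+\varepsilon\}$. Write $\pi=\pi_1+\pi_2$, where $\pi_1$ is the restriction of $\pi$ to $\{B<R_0\}$. If $\pi_1=0$, then $r(\pi)\le\int B\,d\pi$ is trivial.

Otherwise let $f_1$ be the mixture density of $\pi_1$, and set $u=\sqrt{f_1}$ and $h=\sqrt f-u$. Since $h\ge0$, (6.3) and (6.4) give

$$\begin{aligned}r(\pi)-r(\pi_1)-\int R_0\,d\pi_2&=\mathcal E(u)-\mathcal E(u+h)\\&\le\int\Big(2h\,\mathcal Lu-\frac{a^2h^2}{|Y|^2}\Big)\le\frac1{a^2}\int|Y|^2(\mathcal Lu)_+^2 .\end{aligned}\tag{6.5}$$

Let $E_1[\,\cdot\,|Y]$ be the posterior expectation under $\pi_1$, and let $\bar\Pi_1=E_1[\Pi|Y]$. Then

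$$\frac{\mathcal Lu}u=\frac{2\Delta f_1}{f_1}-|\nabla\log f_1|^2+|b|^2=2E_1\big[|\Pi Y|^2-n\operatorname{tr}\Pi\,\big|\,Y\big]-|\bar\Pi_1Y|^2+|b|^2 .$$

Furthermore,

$$-|\bar\Pi_1Y|^2\le|s|^2+2\langle s,\bar\Pi_1Y\rangle=E_1\big[|s+\Pi Y|^2-|\Pi Y|^2\,\big|\,Y\big].$$

Thus $\mathcal Lu/u\le E_1[\xi|Y]$. By Jensen's inequality, the right-hand side of (6.5) is at most $\int\varepsilon\,d\pi_1$. Since $r(\pi_1)\le\int R(\tilde\Pi,\cdot)\,d\pi_1$, we obtain $r(\pi)\le\int B\,d\pi$. Lemma 6.1 completes the proof. ∎

**Proof of Theorem 3.2.** The function $\varepsilon_Q$ is scale invariant, so assume $\kappa^{-1}I\preceq\Sigma\preceq I$. Constants in this proof may depend on $\kappa$. We have

$$\xi=\big|b-aY/|Y|^2+\Pi Y\big|^2+|\Pi Y|^2+|b|^2-2n\operatorname{tr}\Pi.\tag{6.6}$$

Gaussian integration by parts and (6.2) give

$$E\xi=-a^2E|Y|^{-2}\le-a^2/(np)\le-3\gamma_0n^2$$

for some constant $\gamma_0>0$.

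*Step 1: truncation.* Let $\delta=p^{-1/12}$. The matrix $V^+Y$ arises from $Y$ by replacing each singular value $x$ with $1/x$. Define $\tilde b$ in the same way as $b$, but with $x/\max(x^2,\delta^2n)$ in place of $1/x$. Let $\tilde\xi$ be (6.6) with $\tilde b$ in place of $b$.

An odd Lipschitz function acts on singular values with the same Lipschitz constant in the Frobenius norm, as one sees by passing to the symmetric dilation. Hence $\tilde b$ is $C\delta^{-2}$-Lipschitz. Also $|\tilde b|\le Cn/\delta$. It follows that $\tilde\xi$ is $Cn\delta^{-3}$-Lipschitz on the shell $np/(2\kappa)\le|Y|^2\le2np$, which has probability at least $1-e^{-\gamma n^2}$.

Extend $\tilde\xi$ from the shell to a function with the same Lipschitz constant and the same supremum norm. By (6.1) the extension equals $\xi$ outside an event of probability $e^{-\gamma n}$, so its mean is $E\xi+o(1)$. Concentration now gives

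$$P(\tilde\xi>-\gamma_0n^2)\le e^{-\gamma p^{3/2}}.\tag{6.7}$$

*Step 2: small singular values.* Suppose that $\tilde\xi\le-\gamma_0n^2$, that $s_{\min}(Y)\ge A\ge1$, and that at most six singular values of $Y$ are below $\delta\sqrt n$. Then $|b-\tilde b|\le\sqrt6\,\nu/A$. Each of the three squared norms in $\tilde\xi$ is at most $2n\operatorname{tr}\Pi\le Cn^2$. Hence $|\xi-\tilde\xi|\le Cn^2/A$, and $\xi\le0$ if $A$ is a large enough constant. By (6.1),

$$P(s_{\min}(Y)<A)\le(C/\sqrt n)^{\nu+2}=p^{-|n-p|/2+o(n)} .\tag{6.8}$$

It remains to treat the event that seven singular values of $Y$ are below $\delta\sqrt n$. Transposing if necessary, regard $X$ as an $N\times k$ matrix with $N=\max(n,p)$. On this event, $|XQ|\le C\delta\sqrt n$ for some $k\times7$ matrix $Q$ with orthonormal columns.

Such matrices have a $(\delta/\log p)$-net of size at most $(C\delta^{-1}\log p)^{7k}$. Except with probability $e^{-\gamma n\log^2p}$ we have $\|X\|_2\le\sqrt n\log p$, and then $Q$ may be taken from the net after enlarging $C$. For fixed $Q$, the matrix $XQ$ is standard normal in $\mathbb R^{7N}$, so

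$$P(|XQ|\le C\delta\sqrt n)\le(C\delta)^{7N}.$$

The union bound gives the probability $p^{-7|n-p|/12+o(n)}$.

*Step 3: conclusion.* Together with (6.7) and (6.8), this shows that $P(\xi>0)\le p^{-|n-p|/2+o(n)}$. For each fixed $m$ and large $n$, (6.1) implies that the $L^m$ norm of $\xi^2\operatorname{tr}V$ is at most $n^C$. By Hölder's inequality, $\varepsilon_Q\le n^CP(\xi>0)^{1-1/m}$. Since $m$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 3.3.** From now on $c<1$. Put

$$W=XX',\qquad\Lambda=\max\{\|W\|_2/n,\ n\|W^{-1}\|_2\}\ge1 .$$

By (6.1), there is a constant $K$ such that

$$E[\Lambda^8\,1_{\{\Lambda>K\}}]\le e^{-\gamma n}.\tag{6.9}$$

We first bound the gain from knowing a label. Let $\pi$ be a finitely supported probability measure and let $J=J(\Pi)\in\{1,\dots,M\}$, where $M\ge2$. Let $\pi_j$ be the restriction of $\pi$ to $\{J=j\}$. Below, $E$ and $P$ refer to the joint law of $(\Pi,V)$. Put

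$$q_j=P(J=j|V),\qquad\eta=1-\max_jq_j,$$

$$\|g\|_\Pi=(E_\Pi g(V)^2)^{1/2},\qquad\ell(w)=\log(1/w)+\sqrt{1-w}.$$

**Lemma 6.2.** *Let $w_1,\dots,w_M$ and $g$ be positive functions of $V$ with $\sum_jw_j=1$. Then, for Stein's loss,*

$$r(\pi)-\sum_jr(\pi_j)\le C\,E\|\ell(w_J)\|_\Pi+e^{-\gamma n}\log(eM)\big(E[\eta g^{-3}]+E\|g\|_\Pi\big).$$

*Proof.* Let $\bar\Pi=E[\Pi|V]$ and $\bar\Pi_J=E[\Pi|V,J]$. Stein's loss is the Bregman divergence of $-\log\det$. Therefore posterior means are Bayes estimators, and the left-hand side equals $ED$, where $D=L_S(\bar\Pi,\bar\Pi_J)$.

Put $Z=V^{1/2}\Pi V^{1/2}$, and define $\bar Z$ and $\bar Z_J$ from $\bar\Pi$ and $\bar\Pi_J$ in the same way. Then $Z$ has the same spectrum as $W$, and $D=L_S(\bar Z,\bar Z_J)$.

*Step 1: an exact identity.* We claim that

$$E|\bar Z_J-\bar Z|^2=E\Big[U\log\frac1{q_J}\Big],\qquad U=\operatorname{tr}(W-nI)^2-(p+1)\operatorname{tr}W .\tag{6.10}$$

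On the space of symmetric matrices, the Wishart density $f_\Pi$ satisfies $2\nabla\log f_\Pi=\nu V^{-1}-\Pi$. Hence $2\nabla\log q_J=\bar\Pi-\bar\Pi_J$. This difference has conditional mean zero given $V$, so

$$E|\bar Z_J-\bar Z|^2=E\langle2\nabla\log q_J,H\rangle,\qquad H=nV-V\Pi V.$$

Since $\operatorname{div}H=np(p+1)/2-(p+1)\operatorname{tr}W$, we find

$$\frac{2\operatorname{div}(f_\Pi H)}{f_\Pi}=\langle\nu V^{-1}-\Pi,H\rangle+2\operatorname{div}H=U.$$

Integration by parts for each fixed $\Pi$ proves (6.10). There are no boundary terms, because $f_\Pi$ vanishes on the boundary of the cone and $\log q_J$ has a bounded gradient.

*Step 2: the main term.* As a function of $X$, the variable $U$ has the gradient $(4W-(4n+2p+2)I)X$. It has mean zero, and its variance is $O(n^4)$ by the Poincaré inequality. It is $Cn^2$-Lipschitz on the convex set $\{\|X\|_2^2\le Kn\}$. A Lipschitz extension from this set therefore has a median of order $O(n^2)$, and concentration gives

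$$Ee^{2\zeta}\le C,\qquad\text{where }\zeta=n^{-2}|U|\,1_{\{\Lambda\le K\}} .$$

The law of $\zeta$ does not depend on $\Pi$.

Let $y=(\log(w_J/q_J))_+$, $\epsilon=1-\max_jw_j$ and $t=\log(1/\epsilon)$. Young's inequality $xy\le e^x+y\log y-y$ with $x=\zeta-t$ gives

$$\zeta\log\frac1{q_J}\le\zeta\log\frac1{w_J}+\epsilon e^\zeta+(1+t)(e^y-1).$$

Furthermore,

$$E[e^y-1|V]\le\sum_j(w_j-q_j)_+=\sum_j(q_j-w_j)_+\le E[1-w_J|V].$$

We have $\epsilon\le1-w_J\le\ell(w_J)$. We also have $(1+t)(1-w_J)\le2\ell(w_J)$. Indeed, if $w_J$ is a largest weight, the left-hand side is $\epsilon(1+\log(1/\epsilon))\le2\sqrt\epsilon$. Otherwise $w_J\le\epsilon$, so that $t\le\log(1/w_J)$. Consequently,

$$E\Big[\zeta\log\frac1{q_J}\Big]\le4E[e^\zeta\ell(w_J)]\le C\,E\|\ell(w_J)\|_\Pi .\tag{6.11}$$

*Step 3: the remainder terms.* Let $\mathcal G$ be the event on which both $P(\Lambda>K|V)$ and $P(\Lambda>K|V,J)$ are at most $1/2$. On $\mathcal G$ we have $\bar Z,\bar Z_J\succeq\frac n{2K}I$. Taylor's formula then gives $D\le2K^2n^{-2}|\bar Z_J-\bar Z|^2$. Using (6.10) and $|U|\le2pn^2\Lambda^2$, we obtain

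$$ED\le C\,E\Big[\zeta\log\frac1{q_J}\Big]+Cp\,E\Big[\Lambda^21_{\{\Lambda>K\}}\log\frac1{q_J}\Big]+E[D1_{\mathcal G^c}].\tag{6.12}$$

We bound the last two terms conditionally on $V$. Put

$$\beta=E[\Lambda^41_{\{\Lambda>K\}}|V],\qquad\lambda=E[\Lambda^2|V]\le K^2+\sqrt\beta .$$

A largest $q_j$ satisfies $q_j\log^2q_j\le\eta$, and the other $q_j$ have total mass $\eta$. Hence

$$E[\log^2q_J|V]\le\eta+2\eta\log^2\eta+C\eta\log^2(eM)\le C\sqrt\eta\,\log^2(eM).$$

By the Cauchy–Schwarz inequality, the second term of (6.12) contributes at most $Cp\log(eM)\,\eta^{1/4}\beta^{1/2}$.

For the third term we use $L_S(A,B)\le\operatorname{tr}(A^{-1}B)+\operatorname{tr}(B^{-1}A)$. Together with Jensen's inequality, it gives $D\le2pE[\Lambda|V,J]\,E[\Lambda|V]$. Since $P(\mathcal G^c|V)\le4\beta$, it follows that

$$E[D1_{\mathcal G^c}|V]\le4p\lambda\sqrt\beta .\tag{6.13}$$

We also have

$$E[D|V]\le4p\lambda\sqrt\eta .\tag{6.14}$$

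For $\eta>1/2$ this follows from the same bound on $D$. For $\eta\le1/2$, let $j$ maximize $q_j$. A mean minimizes the expected Bregman divergence, so

$$E[D|V]\le E[L_S(\bar Z_j,\bar Z_J)|V]\le2p\,E[\Lambda1_{\{J\ne j\}}|V]\,E[\Lambda|V,J=j]\le2p\sqrt{\eta\lambda}\cdot2\sqrt\lambda ,$$

which is (6.14).

Taking the geometric mean of (6.13) and (6.14), we see that the last two terms of (6.12) are together at most

$$Cp\log(eM)\,E[\eta^{1/4}x],\qquad x=\beta^{1/4}+\beta^{3/4}.$$

*Step 4: localization.* By (6.9) and the Cauchy–Schwarz inequality, there is $\delta=e^{-\gamma n}$ with $E[g\beta]\le\delta^3E\|g\|_\Pi$. Since

$$x^{4/3}\le2(\beta^{1/3}+\beta)\le2\delta+4\beta/\delta^2,$$

we get $E[gx^{4/3}]\le6\delta E\|g\|_\Pi$. Now apply $\eta^{1/4}x\le\eta\omega^{-3}+\omega x^{4/3}$ with $\omega=g/\sqrt\delta$:

$$E[\eta^{1/4}x]\le\delta^{3/2}E[\eta g^{-3}]+6\sqrt\delta\,E\|g\|_\Pi .$$

Together with (6.11) and (6.12), this proves the lemma. ∎

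We now prove Theorem 3.3. Write $G=G(\Sigma)$, and let $G(V)$ be the same function of the eigenvalues of $V$. By the min–max principle, $n\tau_i/\Lambda\le l_i\le n\Lambda\tau_i$. Hence

$$\Lambda^{-2}G\le G(V)\le\Lambda^2G.\tag{6.15}$$

Since $d_j-d_i\ge(j-i)/(2n^2)$, formula (2.1) gives

$$R_S(\hat\Pi_{DS},\Pi)\le\rho_S-(p/n)^2E_\Pi G(V)\le\rho_S-\gamma_0G\tag{6.16}$$

for a constant $\gamma_0>0$.

Put $B=\min\{\rho_S,R_S(\tilde\Pi,\cdot)+\varepsilon_S\}$. Set $J=1$ where $B<\rho_S$, and $J=2$ elsewhere. Bound $r(\pi_1)$ by using $\tilde\Pi$, and $r(\pi_2)$ by using $\hat\Pi_{DS}$. Apply Lemma 6.2 with

$$g=G(V),\qquad w_1=(1-e^{-\theta g})^2,\qquad w_2=1-w_1,$$

where $\theta>0$ is a small constant. Since $e^{-\theta g}\le w_2\le2e^{-\theta g}$, we have

$$\ell(w_2)\le2\theta g,\qquad\ell(w_1)\le4\Phi(\theta g/2).$$

Since $\eta\le q_1$, we also have $E[\eta g^{-3}]\le E[g^{-3}1_{\{J=1\}}]$. The bound of Lemma 6.2 is now an integral with respect to $\pi$, and we estimate its integrand.

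At a point with $J=2$, (6.9) and (6.15) show that the integrand is at most $C(\theta+e^{-\gamma n})G$. For small $\theta$ and large $n$ this is at most $\gamma_0G$, so it is compensated by (6.16).

At a point with $J=1$, split according to whether $\Lambda\le K$, and use $\Phi(x)\le1/x$ on $\{\Lambda>K\}$. The integrand is then at most

$$C\,\Phi\Big(\frac{\theta G}{2K^2}\Big)+Ce^{-\gamma_2n}(G^{-3}+p)\tag{6.17}$$

for a constant $\gamma_2>0$. Take $\gamma_1=\min\{1,\theta/(2K^2),\gamma_2/4\}$.

Because $J=1$, we have $C_1\log(1/G)\le\varepsilon_S<\rho_S\le Cp$. For large $C_1$ this forces $G^{-3}\le e^{\gamma_2n/2}$. The second term of (6.17) is then at most

$$Ce^{-\gamma_2n/4}\le Ce^{-\gamma_1G}\le C\Phi(\gamma_1G).$$

Thus (6.17) is at most $\varepsilon_S$ when $C_1$ is large enough.

We have shown that $r(\pi)\le\int B\,d\pi$ for every finitely supported $\pi$. Lemma 6.1 completes the proof. ∎

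**Proof of Theorem 3.4.** Let $t=p\log p$. For a unit vector $v$, put $\Pi_v=I+(t-1)vv'$. Let $\hat\Pi$ be minimax and let $\mathcal A=\{L(\hat\Pi,I)\ge1\}$. We first show that $P_{\Pi_v}(\mathcal A)\ge\gamma$ for all $v$.

For $L_S$, outside $\mathcal A$ we have $\hat\Pi^{-1}\succeq I/8$. Then $\hat\Pi^{-1}\Pi_v$ has an eigenvalue of size at least $t/8$, and $L_S(\hat\Pi,\Pi_v)\ge t/16$. Markov's inequality gives $P_{\Pi_v}(\mathcal A^c)\le16\rho_S/t\to0$.

For $L_Q$, outside $\mathcal A$ we have $|(\hat\Pi-I)Y|^2<np=o(nt)$. Under $P_{\Pi_v}$, the variable $|(\Pi_v-I)Y|^2$ is distributed as $t^{-1}(t-1)^2\chi_n^2$. Also $\operatorname{tr}\Pi_v=(1+o(1))t$. Thus $L_Q(\hat\Pi,\Pi_v)\ge1-o(1)$ on $\mathcal A^c$, apart from an event of probability $o(1)$. Markov's inequality gives $P_{\Pi_v}(\mathcal A^c)\le c+o(1)$.

Let $\mathbb Q$ be the mixture of the laws $P_{\Pi_v}$ over uniformly distributed $v$. We use the identity $E_v(v'Vv)^{-p/2}=(\det V)^{-1/2}$ and maximize $x^{p/2}e^{-(t-1)x/2}$ over $x$. This yields

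$$\frac{d\mathbb Q}{dP_I}=t^{n/2}E_ve^{-(t-1)v'Vv/2}\le t^{n/2}\Big(\frac p{e(t-1)}\Big)^{p/2}(\det V)^{-1/2}.$$

By (6.9), the event $\mathcal B=\{\det V\ge(n/K)^p/t\}$ has $\mathbb Q$-probability $1-o(1)$. On $\mathcal B$ the density ratio is at most $C^nt^{(n-p+1)/2}$. Therefore

$$R(\hat\Pi,I)\ge P_I(\mathcal A\cap\mathcal B)\ge\gamma C^{-n}t^{-(n-p+1)/2}=p^{-(n-p)/2-o(n)}.\qquad∎$$

**Proof of Theorem 4.1.** It suffices to consider matrices at which one of the $M$ risks is finite. Let $J(\Pi)$ be an index minimizing $R(\tilde\Pi_j,\Pi)$. Then

$$\sum_jr(\pi_j)\le\int\min_jR(\tilde\Pi_j,\Pi)\,d\pi .$$

For Stein's loss, Lemma 6.2 with $w_j=1/M$ and $g=1$ gives $r(\pi)-\sum_jr(\pi_j)\le C\log M$.

For the Frobenius loss this difference equals $E|\bar\Pi_J-\bar\Pi|^2$. Under (A3) both posterior means are $\preceq h_0^{-1}I$, so $|\bar\Pi_J-\bar\Pi|^2\le2h_0^{-2}L_S(\bar\Pi,\bar\Pi_J)$. The same bound follows. In both cases Lemma 6.1 completes the proof. ∎

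**Proof of Theorem 4.2.** For $I\preceq A,B\preceq2I$, both losses satisfy

$$|A-B|^2/8\le L(A,B)\le|A-B|^2\le p .$$

Let $\mu$ be the law of $\Pi=I+\theta H$, where $H$ is a uniformly distributed orthogonal projection of rank $\lfloor p/2\rfloor$ and $\theta\in(0,1]$ is a small constant. Let $\bar\Pi$ and $r(\mu)$ be the posterior mean and the Bayes risk under $\mu$. Let $\imath(\Pi,Y)$ be the logarithm of the density of $P_\Pi$ with respect to the mixture $\int P_\Pi\,d\mu$. Its mean $\bar\imath$ is the mutual information. It is at most the Kullback–Leibler divergence of $P_\Pi$ from $P_I$, so $\bar\imath\le\theta^2np$.

*Step 1: two properties of $\mu$.* For a fixed projection $H_0$ of the same rank, $|H-H_0|^2$ has mean $(1+o(1))p/2$. It is a $4\sqrt p$-Lipschitz function on $SO(p)$. An $L$-Lipschitz function on $SO(p)$ falls below its mean by $x$ with probability at most $e^{-(p-2)x^2/(24L^2)}$ (Meckes (2019), Theorem 5.17).

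Hence every Frobenius ball of radius $\theta\sqrt p/4$ has $\mu$-measure at most $e^{-\gamma p^2}$, with $\gamma$ independent of $\theta$. By Fano's inequality,

$$P\big(|\bar\Pi-\Pi|\le\theta\sqrt p/4\big)\le\frac{\bar\imath+\log2}{\gamma p^2}\le\frac12$$

for small $\theta$. Fix such a $\theta$. Then $r(\mu)\ge\theta^2p/256$.

By orthogonal invariance, the conditional law of $\imath$ given $\Pi$ does not depend on $\Pi$. Since $\nabla_Y\imath=(\bar\Pi-\Pi)Y$, the Poincaré inequality gives $\operatorname{Var}\imath\le np$. Thus, for $A\ge1$,

$$P(|\imath-\bar\imath|>An)\le A^{-2}.\tag{6.18}$$

*Step 2: random finite priors.* Let $\Pi_1,\dots,\Pi_N$ be independent with law $\mu$. Let $\bar r(N)$ be the expected Bayes risk of the uniform prior on these points. By symmetry we may assume that $Y$ is generated by $\Pi_1$. Put $e_j=\exp\imath(\Pi_j,Y)$, so that $E[e_j|Y]=1$ for $j\ge2$.

Suppose first that $N\le e^{\bar\imath-2An}$. Estimate $\Pi$ by the point with the largest $e_j$. Comparing all $e_j$ with $e^{\bar\imath-An}$, we see from (6.18) and Markov's inequality that the error probability is at most $A^{-2}+e^{-An}$. Hence

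$$\bar r(N)\le2pA^{-2}.\tag{6.19}$$

Suppose next that $N\ge e^{\bar\imath+2An}$. We use a truncation argument from importance sampling (cf. Chatterjee and Diaconis (2018)). Put $z_j=(1,(\Pi_j-\bar\Pi)/\sqrt p)$, a vector of norm at most $\sqrt2$. Given $Y$, the vectors $e_jz_j$ with $j\ge2$ are independent and have mean $(1,0)$. Split each of them according to whether $e_j\le e^{\bar\imath+An}$. A variance bound for the first part and (6.18) for the second give

$$E\Big|\frac1{N-1}\sum_{j\ge2}e_jz_j-(1,0)\Big|\le2e^{-An/2}+3A^{-2}.$$

Moreover, $e_1/(N-1)\le2e^{-An}$ with probability at least $1-A^{-2}$.

Let $\bar\Pi_N$ be the posterior mean under the finite prior. The matrix $(\bar\Pi_N-\bar\Pi)/\sqrt p$ is the ratio of the two components of $\sum_je_jz_j$, and its norm is at most one. Therefore $E|\bar\Pi_N-\bar\Pi|^2\le CpA^{-2}$. The Pythagorean identity for Bregman divergences now yields

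$$\bar r(N)=r(\mu)-EL(\bar\Pi,\bar\Pi_N)\ge r(\mu)-CpA^{-2}.\tag{6.20}$$

*Step 3: telescoping.* Fix a large constant $A$ and put $N_i=M^i\max\{1,\lfloor e^{\bar\imath-2An}\rfloor\}$. Recall that $\bar r(1)=0$ and $\log M\le p$. By (6.19) and (6.20), the sequence $\bar r(N_i)$ increases by at least $r(\mu)/2$ within $Cp/\log M$ steps. Hence, for some $N$,

$$\bar r(MN)-\bar r(N)\ge\gamma\log M .$$

It follows that there is a realization of $MN$ points, divided into $M$ groups of size $N$, for which the Bayes risk of all points exceeds the average Bayes risk of the groups by at least $\gamma\log M$. Let $\tilde\Pi_j$ be the Bayes estimator of group $j$. For every $\hat\Pi$, the average of $R(\hat\Pi,\Pi)-\min_jR(\tilde\Pi_j,\Pi)$ over the $MN$ points is then at least $\gamma\log M$. ∎

**Proof of Proposition 4.1.** Apply Theorem 4.1 to the estimators $\sum_j\beta_j\tilde\Pi_j$ with $\beta$ in a grid of mesh $p^{-3}$ in $[-p,p]^m$. There are at most $(3p^4)^m$ of them. Rounding $\beta$ to the grid changes $R_F^{1/2}$ by at most $mp^{-2}\le1/p$. The minimal risk is at most $p/h_0^2$, as the choice $\beta=0$ shows. Rounding a minimizer therefore increases the risk by at most $C$. ∎
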